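# The mobility edge of dilute random distance matrices in infinite dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider random points joined by springs that decay exponentially with distance, in the limit of infinite dimension $d$ with $\alpha=d\xi/r_0$ fixed. Here $\xi$ is the range of the springs and $r_0$ the nearest-neighbor scale. For all sufficiently small $\alpha$, that is, at low density, we prove that the continuous spectrum of the limiting operator ends at $\omega^2\asymp\alpha^2K_c$, where $K_c$ is the spring constant at the percolation threshold. Above this scale the modes are exponentially localized. Below it the spectrum is absolutely continuous outside a set of logarithmic length $O(\log(1/\alpha))$. As $\alpha\to0$, half of the modes are localized and half are extended. The localized half converges to the modes of the strong-disorder renormalization group, and we find the exact limiting law of their sizes.

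---

Unit masses placed at random and joined by springs $e^{-r/\xi}$ form a minimal model of a disordered solid. The dynamical matrix is a Euclidean random matrix [1], and it also governs hopping and slow relaxation. Amir, Oreg and Imry [2] studied it at low density with a renormalization group (RG) that glues masses along the stiffest remaining spring. They concluded that the modes live on finite clusters, and that a fraction $1/n$ of these clusters have mass above $n$.

With Krich and Vitelli they later argued [3] that above two dimensions an Anderson transition survives arbitrarily strong disorder. They placed it at $\omega^2\sim K_c/m^*$, where $m^*$ is the mass of a large percolation cluster when springs weaker than a constant times $K_c$ are removed. They also estimated that a vanishing fraction of the modes is extended. These arguments are heuristic and numerical.

Here we answer the same questions rigorously in infinite dimension. A cluster offers new springs in proportion to its mass, so the RG is a coagulation process that gels after half of its steps. We prove that the RG is asymptotically exact before gelation, and that almost all remaining modes are extended. The mobility edge has the order $K_c/m^*$, with the mean-field mass $m^*\sim\alpha^{-2}$.

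The limiting network is a tree. Its density of states was constructed by Campbell and O'Rourke, and related matrices have been treated by the cavity method [4]. Our criterion for extended states is a version of the instability of Abou-Chacra, Anderson and Thouless [5] and of the resonant delocalization of Aizenman and Warzel [6]. That approach has located the mobility edges of Lévy matrices and of the Anderson model on the Bethe lattice [7]. Extended states are also known for adjacency operators of random trees [8].

None of these theorems treats a matrix with a conservation law in the strong-disorder limit. The difficulty is that the edge lies inside the critical window of percolation, so the decay rate per step must be known to order $\alpha$. We reach this accuracy with a closed equation that obeys a maximum principle, and with a Thouless formula [9] taken along the lines of static force.

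***Model and results.-*** Take a Poisson process in $\mathbb R^d$ with an extra point $o$ at the origin. Let $r_0$ be the radius of a ball containing one point on average. Set $A_{ij}=e^{-r_{ij}/\xi}$ for $i\ne j$, with vanishing row sums. Put $K_c=e^{-r_0/\xi}$ and $L^{(d)}=-A/K_c$, so that the eigenvalues are $E=\omega^2/K_c$. In these units a spring of length $r=r_0\ell^{1/d}$ has compliance (inverse spring constant)
$$\rho=\exp[(d/\alpha)(\ell^{1/d}-1)]\longrightarrow \ell^{1/\alpha}\qquad(d\to\infty).$$

For $0<\alpha<1$ the limit is the Poisson weighted infinite tree [10]. The springs from each vertex to its children have compliances forming a Poisson process of intensity $\nu$, and
$$\nu(d\rho)=\alpha\rho^{\alpha-1}d\rho,\qquad (Lf)(x)=\sum_{y\sim x}\frac{f(x)-f(y)}{\rho_{xy}}.\tag{1}$$
Springs with $\rho^\alpha\le p$ form Poisson branching trees of mean $p$, so the percolation threshold is $\rho=1$. In Sec. 1 of the Supplementary Material (SM) we show that the spectral measure of $L^{(d)}$ at $o$ converges in law to the spectral measure $\sigma$ of $L$ at the root $o$.

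The density of states is $N=\mathbb E\sigma$. The *fraction of modes* that are eigenvectors with a given property is $\mathbb E\sum_j f_j(o)^2$, summed over the normalized eigenvectors with that property. We write $|x|$ for the generation of $x$. Constants $c,C>0$ are absolute unless stated otherwise.

**Theorem 1.** *There are $\alpha_0,C_1>0$ such that, for $\alpha\le\alpha_0$ and $E_1=C_1\alpha^2$, there is a nonrandom Borel set $\mathcal D\subset(0,E_1)$ with the following properties.*

*(a) Almost surely the eigenvalues of $L$ are simple and the spectrum in $[E_1,\infty)$ is pure point. Its eigenvectors satisfy $\sum_xe^{\alpha|x|/2}|f(x)|<\infty$.*

*(b) Almost surely $L$ is purely absolutely continuous on $\mathcal D$, and $\sigma$ has positive density almost everywhere on $\mathcal D$.*

*(c) For each $\delta>0$ there is $C_\delta$, independent of $\alpha$, such that for all $0<\kappa<1$*
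$$\int_{(\kappa E_1,E_1)\setminus\mathcal D}\frac{dE}{E}\le\min\Big\{\delta\log\frac1\kappa+C_\delta,\ \ 2\log\frac1\alpha+C\Big\}.$$

*In particular, the top of the continuous spectrum lies between $c\alpha^2$ and $C_1\alpha^2$.*

The last statement follows by taking $\delta=1/2$ and a small fixed $\kappa$.

At a given spring the RG glues the clusters $\mathcal C,\mathcal C'$ that stiffer springs attach to its two ends. If their masses $m,m'$ are finite, the *RG mode* is the normalized vector proportional to $1_{\mathcal C}/m-1_{\mathcal C'}/m'$. Let $X_p,X_p'$ be independent, each with the Borel law $P_p(m)=e^{-pm}(pm)^{m-1}/m!$.

**Theorem 2.** *(a) Both $N(\mathcal D)$ and $N([E_1,\infty))$ equal $\frac12+O(\sqrt{\alpha\log(1/\alpha)})$.*

*(b) Fix $m\le m'$, and let $\delta>0$ be small enough in terms of them. As $\alpha\to0$, the fraction of modes that are eigenvectors within $\ell^2$ distance $\delta$ of an RG mode with masses $m,m'$ tends to*
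$$\frac12\int_0^1\mathbb P\big(\{X_p,X'_p\}=\{m,m'\}\big)\,dp.\tag{2}$$
*These limits sum to $\frac12$, so they account for the whole point spectrum.*

***Derivation of the mobility edge.-*** Let $G(x,y)$ be the kernel of $(L-z)^{-1}$, let $G=G(o,o)$, and let $\psi_x=G(o,x)/G$. The dynamic stiffness is $Y=1/G$, and $Y_x$ is the same quantity for the subtree below $x$. With $\rho_y$ the compliance of the spring above $y$,
$$Y_x=-z+\sum_{y\text{ child of }x}S_{\rho_y}(Y_y),\qquad S_\rho(Y)=\frac{Y}{1+\rho Y},\qquad\psi_y=\frac{\psi_x}{1+\rho_yY_y}.\tag{3}$$

We often use the Mecke formula for Poisson processes. It turns $\mathbb E\sum_{|x|=n}$ into an integral over a path with $n$ compliances distributed by $\nu$, with an independent copy of the tree attached at each vertex. Along this path
$$Y_{j-1}=V_{j-1}+S_{\rho_j}(Y_j),\qquad Y_n=V_n,\tag{4}$$
where the $V_j$ are independent copies of $Y$. Reversing the path gives the mass transport principle. Primes on $G$ and $Y$ denote independent copies.

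Call $E>0$ *regular* if $Y(E+i0)$ almost surely exists and is finite and nonzero. Almost every $E$ is regular. Put
$$Z_n(z)=\mathbb E\sum_{|x|=n}\frac{|\psi_x|}{|Y_o-i|}.$$

**Lemma 1** (SM, Secs. 2–4). *For a suitable $C_1$ and small $\alpha$, there is a function $\mathcal R(z)$ on $\operatorname{Im}z>0$ such that:*

*(i) $\limsup_n Z_n(z)^{1/n}\le\mathcal R(z)$.*

*(ii) $\mathcal R(z)\le e^{-\alpha}$ for $|z|\ge E_1$. For regular $E\ge E_1$ and small $\eta>0$, $Z_n(E+i\eta)\le C(E,\alpha)e^{-\alpha n}$.*

*(iii) For regular $E$ the limit $\mathcal R(E+i0)$ exists. If it exceeds $1$, then $\operatorname{Im}G(E+i0)>0$ almost surely.*

Let $\mathcal D$ be the set of regular $E<E_1$ at which $\operatorname{Im}G(E+i0)>0$ almost surely.

Cutting a spring $xy$ gives $L=L'+Kbb^*$, with $K=1/\rho$ and $b=\delta_x-\delta_y$. By the Mecke formula the two sides are independent copies of the tree. Let $\sigma^K$ be the spectral measure of $b$ for $L$. We use three standard facts [11].

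- The average $\int_{\mathbb R}\sigma^KdK$ is Lebesgue measure. Hence a null set determined by $L'$ is not charged, for almost every $K$.
- The singular part of $\sigma^K$ is carried by the energies where $(G+G')(E+i0)=-\rho$.
- On the set where $\liminf_{\eta\downarrow0}\|(L'-E-i\eta)^{-1}b\|<\infty$, the measure $\sigma^K$ is pure point, with eigenvectors $(L'-E-i0)^{-1}b$.

The vectors $b$ span a dense subspace, so the first two facts prove Theorem 1(b). By Lemma 1(ii) and Fatou's lemma, for regular $E\ge E_1$ we have almost surely
$$\liminf_{\eta\downarrow0}\sum_xe^{\alpha|x|/2}|G(o,x;E+i\eta)|<\infty .$$
This gives the localization in Theorem 1(a). A multiple eigenvalue would be an atom of $\sigma^K$ for some spring, and would also have an eigenvector orthogonal to $b$. It would then lie in the countable set of eigenvalues of $L'$, which the first fact excludes.

The conservation law enters in part (c). Let a superscript $0$ denote the limit $z=-s$, $s\downarrow0$. Then $Y^0_x=\sum_yS_{\rho_y}(Y_y^0)$: a static force applied at $x$ is shared among its children. We follow this force by stepping from $x$ to the child $y$ with probability $S_{\rho_y}(Y^0_y)/Y^0_x$. This is the harmonic ray of [12]. Its state is the last spring crossed, together with the tree below it.

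**Lemma 2** (SM, Sec. 5). *For small $\alpha$, almost surely $Y^0>0$. The ray has a stationary law $Q$, under which the tree has a positive density with respect to its original law. The function*
$$\Xi(z)=\int\log\frac{1+\rho Y^0}{1+\rho Y(z)}\,dQ$$
*satisfies, for all $s>0$,*
$$-\Xi(-s)\le Cs/\alpha^2,\qquad-\Xi(-s)\le C_\gamma\,\alpha\,(s/\alpha^2)^\gamma .\tag{5}$$
*The second bound holds for $\frac12<\gamma<1$ and $\alpha\le\alpha_\gamma$.*

A Herglotz function $h$ that is analytic and positive on the negative axis has the representation [13]
$$\log\frac{h(z)}{h(z')}=\int_0^\infty\frac{\arg h(E+i0)}{\pi}\Big(\frac1{E-z}-\frac1{E-z'}\Big)dE.\tag{6}$$
Apply this to $h=1/(1+\rho Y)$ with $z'\uparrow0$. By (5) the integrand of $\Xi(z)$ is then $Q$-integrable, and $\Theta(z)=\Xi(z)/z$ is the Stieltjes transform of a positive measure on $(0,\infty)$.

The ray $x_0,x_1,\dots$ visits a given $x$ with probability $\psi^0_xY^0_x/Y_o^0$. Hence $Z_n$ is the stationary expectation of $|\psi_{x_n}|/\psi^0_{x_n}$ times a positive factor whose logarithm is tight in $n$. By Birkhoff's theorem, $n^{-1}\log(|\psi_{x_n}|/\psi^0_{x_n})$ converges to a limit of mean $\operatorname{Re}\Xi(z)$. This limit is at least its mean with positive probability. Therefore
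$$\log\mathcal R(z)\ge\operatorname{Re}\Xi(z).\tag{7}$$

We use (7) twice. With Lemma 1(ii) and $z\to-E_1$ it gives $\Theta(-E_1)\ge1/(C_1\alpha)$. With Lemma 1(iii) it gives $\operatorname{Re}\Theta(E+i0)\le0$, and so $\arg\Theta(E+i0)\ge\pi/2$, for almost every $E\in(0,E_1)\setminus\mathcal D$.

Now apply (6) to $\Theta$, with $z=-s=-\kappa E_1$ and $z'=-E_1$. On $(s,E_1)$ the kernel differs from $1/E$ by a function of integral at most $2$. Thus
$$\int_{(s,E_1)\setminus\mathcal D}\frac{dE}E\le2+2\log\frac{\Theta(-s)}{\Theta(-E_1)}\le2+2\log\min\{C/\alpha,\ C_\gamma\kappa^{\gamma-1}\}.$$
Choose $2(1-\gamma)\le\delta$. For $\alpha>\alpha_\gamma$, the first bound in Theorem 1(c) follows from the second. This proves Theorem 1.

***Counting the modes.-*** Let $\mathcal M(z)=1+z\,\mathbb EG=\int E(E-z)^{-1}dN(E)$, and let $C_\alpha=\pi\alpha/\sin\pi\alpha$. Divide the first equation of (3) by $Y$, use the Mecke formula, and symmetrize:
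$$\mathcal M(z)=\int\mathbb E\frac{G}{\rho+G+G'}\,\nu(d\rho)=\frac{C_\alpha}2\,\mathbb E(G+G')^\alpha.\tag{8}$$
All terms are positive for $z<0$, and the result extends by analyticity. Thus $0\le\arg\mathcal M\le\pi\alpha$ in the upper half-plane.

Since $\mathcal M^4$ is Herglotz, $\mathcal M(\cdot+i\eta)$ is bounded in $L^2_{\rm loc}$. As $L$ has no kernel, $N$ has a density $n(E)=\operatorname{Im}\mathcal M(E+i0)/\pi E$. Since $\mathcal M^2$ is Herglotz and lies in $[0,1]$ on the negative axis, $\int\operatorname{Im}\mathcal M^2\,dE/E\le\pi$. Also $(\operatorname{Im}\mathcal M)^2\le\frac12\tan(\pi\alpha)\operatorname{Im}\mathcal M^2$. The Cauchy–Schwarz inequality now gives, for every Borel set $B$,
$$N(B)^2\le\alpha\int_B dE/E.\tag{9}$$
In particular, both $(0,E_1)\setminus\mathcal D$ and $[E_1,1/\alpha]$ have weight $O(\sqrt{\alpha\log(1/\alpha)})$. Up to this error, $N([E_1,\infty))$ equals $\mathcal M(-1)$.

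At $z=-1$ we have $G\le1$. The mean $\bar Y=\mathbb EY$ is finite (SM, Sec. 5), and (3) gives $\bar Y=1+C_\alpha\mathbb EY^{1-\alpha}\le1+C_\alpha\bar Y^{1-\alpha}$. So either $\bar Y\le1/\alpha$ or $\bar Y^\alpha\le C_\alpha/(1-\alpha)$. Jensen's inequality in (8) gives $\mathcal M(-1)=\frac12+O(\alpha\log(1/\alpha))$. This proves Theorem 2(a).

***Renormalization group.-*** For $E>1$, let $\mathcal C$ be the cluster of $o$ formed by the springs with $\rho\le1/E$. Its mass has the Borel law with $p=E^{-\alpha}$. This law solves the Smoluchowski equation with multiplicative kernel, which gels at $p=1$ [14].

**Lemma 3** (SM, Sec. 6). *As $\alpha\to0$,*
$$\big\|E\,G(o,\cdot\,;E+i0)+1_{\mathcal C}/|\mathcal C|\big\|_{1}\to0$$
*in measure with respect to $dp\times\mathbb P$ on $0<p<1$.*

Let $\mathcal O\ge0$ be a function of the tree and of a mode, independent of the root and of the normalization. Then
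$$\mathbb E\sum_{E_j\ge E_1}f_j(o)^2\,\mathcal O(f_j)=\frac\alpha2\int_{E_1}^\infty\frac{dE}E\,\mathbb E\big[\rho_E^\alpha\,\mathcal O(f_E);\ \rho_E>0\big].\tag{10}$$
On the right, two independent trees are joined by a spring of compliance $\rho_E=-(G+G')(E+i0)$, and $f_E=G(o,\cdot)-G'(o',\cdot)$.

To prove (10), use mass transport to share each mode among the springs in proportion to their elastic energies $K\langle b,f_j\rangle^2/E_j$. The left side becomes
$$\frac12\int\nu(d\rho)\,\mathbb E\int_{E\ge E_1}\frac KE\,\mathcal O\,d\sigma^K .$$
Here $K\nu(d\rho)=\alpha\rho^\alpha dK$. The measure $dK\,\sigma^K(dE)$ lives on $K=1/\rho_E$, and its $E$-marginal is Lebesgue measure. This gives (10).

By Lemma 3, $E\rho_E\to1/m+1/m'$, where $m=|\mathcal C|$ and $m'=|\mathcal C'|$. Hence $\rho_E^\alpha\to p$. With probability tending to one, no other spring touching these clusters has $E\rho$ in a given compact subset of $(0,\infty)$. So $\mathcal C,\mathcal C'$ are the clusters glued at the new spring, and $f_E$, once normalized, approaches their RG mode.

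Since $\alpha\,dE/E=|dp|/p$, Eq. (10) gives (2) as a lower limit, for every $\delta>0$. These lower limits sum to $\frac12$. By Theorem 2(a), this is the limiting weight of the whole point spectrum. RG modes with given masses are at a positive distance from those with other masses. For small $\delta$ the lower limits are therefore limits, which proves Theorem 2(b).

***Physical implications.-*** Under the law (2), the fraction of modes with $m+m'=M$ is
$$\frac1{M^2}\int_0^M\frac{e^{-x}x^{M-2}}{(M-2)!}\,dx\sim\frac1{2M^2}.$$
Among the localized modes, the fraction with cluster mass above $n$ is thus asymptotically $1/n$, as predicted in [2]. However, a mode is concentrated on the lighter of its two clusters: its participation ratio lies between $m$ and $4m$. By Stirling's formula, the fraction of all modes with $m\ge n$ is asymptotically
$$\frac{n^{-3/2}}{4\sqrt{2\pi}}\int_1^\infty\!\!\int_1^\infty\frac{dx\,dy}{(xy)^{3/2}\sqrt{x+y}}=\frac{2-\sqrt2}{3\sqrt\pi}\,n^{-3/2}.$$

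After gelation the RG still produces vibrations of finite clusters against the infinite one. Theorem 2 shows that these do not survive as eigenvectors, apart from a vanishing fraction. The count of extended modes in [3] includes only sound waves, and so leaves them out.

There is also a consequence for the Euclidean matrix itself. The mean inverse participation ratio contributed by $[0,E_1]$ is $\mathbb E\sum_{E\le E_1}\sigma^{(d)}(\{E\})^2$, where $\sigma^{(d)}$ is the spectral measure of $L^{(d)}$ at $o$. This functional is upper semicontinuous under weak convergence. Its upper limit as $d\to\infty$ is therefore $O(\sqrt{\alpha\log(1/\alpha)})$, although the interval holds about half of all modes.

***Summary.-*** In infinite dimension and at low density, the mobility edge lies at $\omega^2\asymp\alpha^2K_c$. As $\alpha\to0$ it divides the spectrum into equal halves, and the RG describes the upper half exactly. We have not excluded singular spectrum on the exceptional set of Theorem 1(c), nor shown that the edge divided by $\alpha^2$ converges. We also do not prove a transition at any fixed finite $d$.

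---

# Supplementary Material

## 1. The limit of infinite dimension

For $\alpha<1$ the spring constants at each vertex are summable. Both $L$ and $L^{(d)}$ are nonnegative and essentially self-adjoint on finitely supported functions. Indeed, a real $\ell^2$ solution of $Lf=-f$ can have neither a positive maximum nor a negative minimum.

Let $L_y$ be the operator of the subtree below a child $y$ of $x$. On that subtree $(L_y-z)\psi=\rho_y^{-1}(\psi_x-\psi_y)\delta_y$, so $\rho_yY_y\psi_y=\psi_x-\psi_y$. Together with the equation at the root, this gives (3).

For the convergence, explore $n$ generations of springs with $\ell\le M$, as in [15]. The steps have length $(1+o(1))r_0$ and are asymptotically orthogonal. So non-adjacent explored points are at distance at least $(\sqrt2-o(1))r_0$, and the expected number of points in the overlaps of the explored balls tends to zero. The explored graph, with its labels $\ell$, therefore converges in total variation to the truncated tree.

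Since $\rho\ge\ell^{1/\alpha}$, the remaining springs at an explored point have total strength of conditional mean at most $\int_M^\infty\ell^{-1/\alpha}d\ell+o(1)$. Now choose a finitely supported $f$ with $\|(L-z)f-\delta_o\|<\delta$, and copy it to $\mathbb R^d$. Letting $d\to\infty$ and then $M\to\infty$, we get $\|(L^{(d)}-z)f-\delta_o\|<2\delta$ with probability tending to one. The two Green functions at $o$ then differ by at most $3\delta/\operatorname{Im}z$. This proves convergence of the spectral measures.

## 2. A closed equation

From now on $\alpha$ is small. Let $W=B_1/B_2$, where $B_1\sim{\rm Beta}(1,\alpha)$ and $B_2\sim{\rm Beta}(1-\alpha,\alpha)$ are independent. Put $a(\theta)=\Gamma(1-\alpha)\theta^\alpha$. Then
$$\int\big(1-e^{-\theta S_\rho(y)}\big)\nu(d\rho)=a(\theta)\,\mathbb E\big(1-e^{-\theta yW}\big).\tag{S1}$$
To check this for $\theta,y>0$, integrate against $\theta^{-1-q-\alpha}d\theta$ with $0<q<1-\alpha$. Both sides give
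$$y^q\,\Gamma(1+\alpha)\Gamma(q)\Gamma(1-q-\alpha)/\Gamma(1+q+\alpha).$$
By analyticity and continuity, (S1) extends to $\operatorname{Re}\theta\ge0$, $\operatorname{Re}\theta y\ge0$.

Write $F=\mathbb Ee^{-\theta Y}=e^{-u}$ and $v=1-F$. Campbell's formula and (3) give
$$u(\theta)=-z\theta+a(\theta)\,\mathbb E\,v(\theta W).\tag{S2}$$
We use this for $\operatorname{Im}z>0$ with $\theta=i\tau$, $\tau>0$, and for $z\le0$ with $\theta>0$.

Beta integrals give
$$\mathbb EW^q=1+O(\alpha|q|),\qquad\mathbb E|W-1|^q=O(\alpha),\tag{S3}$$
for $q$ in compact subsets of $(-1,1)$ and $(0,1)$ respectively. On $(0,1)$ the density of $W$ is at least $\alpha\,\mathbb EB_2\ge\alpha/2$. Since $|v|\le\min(2,|u|)$, Eq. (S2) improves a bound $v=O(|\theta|^q)$ with $q<1-\alpha$ to $O(|\theta|^{q+\alpha})$. So $v=O(|\theta|^q)$ for every $q<1$, and the suprema used below are attained.

For $\operatorname{Im}z>0$, let $\mu_z$ be the law of $\operatorname{Re}Y$ plus $|\operatorname{Im}Y|$ times an independent standard Cauchy variable. Then $F(i\tau)=\int e^{-i\tau y}\mu_z(dy)$. By (S1) and (S2),
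$$u(i\tau)=-iz\tau+\int(1-e^{-i\tau S})\,\Pi(dS),\tag{S4}$$
where $\Pi$ is the image of $\nu\times\mu_z$ under $(\rho,y)\mapsto S_\rho(y)$. Keeping only $|y|\ge1/\tau$ and $2\tau\le\rho\le4\tau$, we get
$$\operatorname{Re}u(i\tau)\ge c\alpha\tau^\alpha\mu_z(|y|\ge1/\tau).$$

For regular $E$, the law $\mu_{E+i\eta}$ converges weakly to some $\mu_E\ne\delta_0$. So $|F(i\tau)|\le C'e^{-c'\tau^\alpha}$ uniformly for small $\eta$, with constants depending on $E$ and $\alpha$. Equations (S2) and (S4) also hold for $\mu_E$.

## 3. Two maximum principles

Let $\operatorname{Im}z>0$, and regard $F,u,v,a$ as functions of $\tau=\theta/i$.

**First bound.** We claim that
$$M:=\sup_\tau|v(\tau)|/\sqrt\tau\le C(\alpha+\sqrt{|z|}).\tag{S5}$$
The truncation inequality for characteristic functions gives $\mu_z(|y|>1/\tau)\le CM\sqrt\tau$ for all $\tau$. By (S3), $|\mathbb Ee^{-ixW}-e^{-ix}|\le C\alpha\min(|x|^{1/4},|x|^{3/4})$ for real $x$. Integrating over $x=\tau y$, we obtain
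$$u=-iz\tau+av+O(\alpha|a|M\sqrt\tau).\tag{S6}$$

For $\operatorname{Re}u\ge0$ we have $|u-v|\ge c|v|^2$. This follows from Taylor's formula near $u=0$, and elsewhere from $|v|<|u|$ and $|v|\le2$. At a point $\tau$ attaining $M$, therefore,
$$c|v|^2\le|z|\tau+(|a-1|+C\alpha|a|)\,|v|.$$

Fix a small constant $c_0$. If $\tau\ge c_0$, the bracket is at most $C\alpha\sqrt\tau$, so $M^2\le C|z|+C\alpha M$. If $\tau<c_0$, then $1-|a|$ exceeds a large multiple of $\alpha$, and the bracket is at most $2(1-|a|)$. In that case (S6) and $|v|\le|u|$ give $(1-|a|)|v|\le2|z|\tau$, so $M^2\le C|z|$. This proves (S5).

**Second bound.** Put $\beta=3\alpha/2$ and $H=\sup_\tau\tau^\beta|F(\tau)|$. We claim that for each fixed $\Lambda\ge0$ and small $\alpha$,
$$H\ge e^{-\Lambda\alpha}\quad\Longrightarrow\quad H\le e^{C_\Lambda\alpha}\ \text{ and }\ |z|\le C_\Lambda\alpha^2.\tag{S7}$$
In this proof constants may depend on $\Lambda$.

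Since $|F|\le e^{-\tau\operatorname{Im}z}$, the supremum is attained at some $\tau$. Let $q=\operatorname{Re}u(\tau)$. The hypothesis gives $\tau\ge e^{-\Lambda}$ and $|a|\ge e^{2q/3-\Lambda\alpha}$. By maximality,
$$D(x):=e^{-q}x^{-\beta}-\operatorname{Re}[i^\alpha F(\tau x)]\ge0 .$$
The real part of (S2), together with (S3), gives
$$q/|a|\ge1-e^{-q}-C\alpha^2+\mathbb ED(W).\tag{S8}$$
Now $1-e^{-q}-qe^{-2q/3}\ge c\min(q,1)^2$, while $q/|a|\le qe^{-2q/3}+C\alpha\min(q,1)$. Hence
$$q\le C\alpha,\qquad\mathbb ED(W)\le C\alpha^2.$$

Every characteristic function obeys $1-|F(2\tau)|^2\le4(1-|F(\tau)|^2)$. Since $|F(2\tau)|\le2^{-\beta}$, this gives $q\ge c\alpha$. By (S8), $q(1-1/|a|)\le C\alpha^2$. So $|a|\le1+C\alpha$, and $H\le\tau^\beta\le e^{C\alpha}$.

For $x\le1$ we have $D(x)\ge\operatorname{Re}v(\tau x)-C\alpha$. The lower bound on the density of $W$ thus gives $\int_0^1\operatorname{Re}v(\tau x)\,dx\le C\alpha$. Equivalently, $\int\min(1,\tau^2y^2)\,d\mu_z\le C\alpha$. So $|v|^2\le2\operatorname{Re}v\le C\alpha$ on all of $[0,\tau]$, and by continuity $|u(\tau)|\le C\sqrt\alpha$.

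If $|z|\ge\alpha^2$, then (S5) and (S6) now give
$$\tfrac12u^2\,\big(1+O(\sqrt\alpha)\big)=-iz\tau\,\big(1+O(\alpha/\sqrt{|z|})\big).$$
Both $u$ and $-iz$ lie in the right half-plane. If $|z|/\alpha^2$ is large, it follows that $|\arg u|\le\pi/3$, so $q\ge c\sqrt{|z|}$. Since $q\le C\alpha$, this proves (S7).

Taking $\Lambda=0$ shows that, for all $z$,
$$|F(\tau)|\le(C/\tau)^{3\alpha/2}.\tag{S9}$$

## 4. The transfer operator: proof of Lemma 1

For a law $\mu$ satisfying (S9), define operators with nonnegative kernels by
$$\mathsf Sf(y)=\int\frac{f(S_\rho(y))}{|1+\rho y|}\,\nu(d\rho),\qquad\mathsf Bf(y)=\int f(y+V)\,\mu(dV).$$
On $L^2(\mathbb R)$ let $P=-i\partial_y$, and let $\mathcal If(y)=|y|^{-1}f(1/y)$, which is unitary. Since $1/S_\rho(y)=1/y+\rho$, the operator $\mathcal I\mathsf S\mathcal I$ is a convolution. It equals $\Gamma(1+\alpha)U|P|^{-\alpha}$, where $U=e^{i\pi\alpha\operatorname{sgn}(P)/2}$.

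By Herbst's inequality [16], $J=|y|^{-\alpha/2}|P|^{-\alpha/2}$ has norm $2^{-\alpha/2}\Gamma(\frac{1-\alpha}4)/\Gamma(\frac{1+\alpha}4)=1+O(\alpha)$. Since $|y|^{-\alpha/2}\mathcal I|y|^{-\alpha/2}=\mathcal I$,
$$X:=|P|^{-\alpha/2}\,\mathsf S\,|P|^{-\alpha/2}=\Gamma(1+\alpha)\,J^*\mathcal IJ\,U\,J^*\mathcal IJ,\qquad\|X\|\le1+C\alpha .$$
Put $T=X|P|^\alpha\mathsf B$. Then
$$\langle f,\mathsf S(\mathsf{BS})^kg\rangle=\langle|P|^{\alpha/2}f,\ T^kX|P|^{\alpha/2}g\rangle.\tag{S10}$$

Let $\mathcal R(z)$ be the spectral radius of $T$ for $\mu=\mu_z$. The Fourier multiplier of $|P|^\alpha\mathsf B$ is continuous and vanishes at $0$ and $\infty$. Hence $J|P|^\alpha\mathsf B$ is compact, and so is $T$. By (S9), weak convergence of $\mu$ implies norm convergence of $T$. The spectral radius is continuous on compact operators, so $\mathcal R(E+i0)$ exists for regular $E$ and is the spectral radius for $\mu_E$.

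**Parts (i) and (ii).** On the path (4), $\psi_x/(Y_o-i)$ is $\prod\rho_j^{-1}$ divided by the determinant of a tridiagonal matrix. This determinant is affine in each $V_j$. It does not vanish when all $\operatorname{Im}V_j\le0$, since a null vector would vanish at the root and hence everywhere.

So $|\psi_x/(Y_o-i)|$ is bounded and subharmonic in each $V_j$, and is at most its Poisson integral. We may therefore give each $V_j$ the law $\mu_z$ to get an upper bound. With $\phi(y)=|y-i|^{-1}$,
$$Z_n\le\langle\mu_z,(\mathsf{SB})^n\phi\rangle\le C\,\|T^{n-1}\|\,\big\||P|^{\alpha/2}\mu_z\big\|.$$
By Sec. 2 the last norm is finite, and it stays bounded as $z=E+i\eta$ approaches a regular $E$. This proves (i).

Moreover $\|T\|\le(1+C\alpha)H^{2/3}$. Choose $\Lambda$ large and $C_1>C_\Lambda$ in (S7). Then $\|T\|\le e^{-\alpha}$ for $|z|\ge E_1$, which proves (ii).

**Part (iii).** By (3), $|\operatorname{Im}Y_o|\ge|\operatorname{Im}S_{\rho_y}(Y_y)|$ for each of infinitely many independent children. So $Y(E+i0)$ is either almost surely real or almost surely non-real. Suppose that it is real, with law $\mu=\mu_E$, and that $\mathcal R(E+i0)>1$.

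*Step 1: $\mu$ has a continuous, everywhere positive density.* By (S4), $\mu$ is infinitely divisible with drift $-E$ and Lévy measure $\Pi$. It charges the negative axis: otherwise $\Pi$ would have only positive jumps, and $-E$ would lie in the support of $\mu$. For $y<0$ the values $S_\rho(y)$ fill $(-\infty,y)\cup(0,\infty)$. Hence the convolution square root of $\mu$ has full support. By Sec. 2 it has a continuous density, which is then positive on a dense open set. Convolving it with itself proves the claim.

*Step 2: there are many expanding paths.* A path (4) of length $n$ defines a Möbius map $\Phi:Y_n\mapsto Y_0$. Give these maps the measure $(\nu\times\mu)^n$. We claim that there are $n$ and $h$ such that
$$\text{for every }|y|\le h,\text{ the set }\{\Phi:\ |\Phi(y)|<h,\ \Phi'(y)>1\}\text{ has measure greater than }2.\tag{S11}$$

The function $(\lambda-T)^{-1}X$ has a pole of modulus $\mathcal R>1$. So does one of its matrix elements between vectors of the dense set $|P|^{\alpha/2}C_c^\infty$. By (S10) and positivity, for some $I=[-h,h]$ the numbers
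$$\langle1_I,\mathsf S(\mathsf{BS})^k1_I\rangle=\int d\Psi\int1\{y,\Psi(y)\in I\}\,\Psi'(y)^{1/2}dy$$
are unbounded in $k$. Here $\Psi$ is an alternating composition of maps $S_\rho$ and shifts by $V$, beginning and ending with an $S_\rho$.

The reversed composition is $y\mapsto-\Psi^{-1}(-y)$. Reversal, together with $y\mapsto-\Psi(y)$, preserves the measure being integrated and changes the sign of $\log\Psi'(y)$. So the image $\pi$ of this measure under $\log\Psi'(y)$ is symmetric. It has no atom at $0$, since almost no $\Psi$ is affine. Let $\delta>0$ be the minimum of the density of $\mu$ on $[-3h,3h]$. Choose $k$, and restrict $\pi$ to a bounded symmetric interval, so that its mass exceeds $2/\delta$.

Start from $y\in I$ and apply a spring with $\rho<1/(2h)$. This lands in $[-2h,2h]$ with derivative at least $4/9$. Then apply $j$ blocks $\Psi$, with a shift into $I$ before each block and after the last. Each shift has density at least $\delta$ on $I$. So the set in (S11) has measure at least
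$$c'\delta^j\int_{x>1}e^{-x/2}\pi^{*j}(dx)\ge c'\,2^je^{-C'\sqrt j}$$
for large $j$, by the central limit theorem. This proves (S11).

*Step 3: contradiction.* Let $D_\varepsilon=\{|\zeta|\le h,\ \operatorname{Im}\zeta<-\varepsilon\}$, and now give the $V_j$ the law of $Y(E+i\eta)$. We claim that there is $\varepsilon_0$ with the following property. For all $\eta,\varepsilon<\varepsilon_0$ and $\zeta\in D_\varepsilon$, the paths with all $\rho_j\le1/\varepsilon_0$ and $\Phi(\zeta)\in D_\varepsilon$ have measure at least $2$.

Otherwise take counterexamples with $\varepsilon_0\to0$ and $\zeta\to\zeta_*$. The $V_j$ converge almost surely, and $|\operatorname{Im}\Phi(\zeta)|\ge|\Phi'(\zeta)||\operatorname{Im}\zeta|$. If $\zeta_*$ is real, Fatou's lemma contradicts (S11). If not, every limiting path with $|\Phi(\zeta_*)|<h$ eventually qualifies. These paths have infinite measure, as one sees by taking $\rho_1$ large and $|V_0|<h/2$. This proves the claim.

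Fix a small $q>0$. The variable $\operatorname{Im}Y(E+i\eta)$ has no atoms, because its Lévy measure is infinite [17]. It tends to zero as $\eta\to0$. So for small $\eta$ we can choose $\varepsilon<\varepsilon_0$ with $\mathbb P(Y\in D_\varepsilon)=q$.

Let $\mathcal N$ count the vertices $x$ of generation $n$ with $Y_x\in D_\varepsilon$ whose path has all $\rho_j\le1/\varepsilon_0$. The $Y_x$ are independent of each other and of the first $n$ generations of springs. The Mecke formula therefore gives
$$2q\le\mathbb E[\mathcal N;\,Y_o\in D_\varepsilon]\le q+\mathbb E\,\mathcal N(\mathcal N-1)\le q+C'q^2,$$
with $C'$ independent of $q$. This is false for small $q$, which proves (iii).

## 5. The static force: proof of Lemma 2

Let $F_s,u_s,v_s$ refer to $Y^s=Y(-s)$ and $\theta>0$, for $s\ge0$. Since $Y^s\le s+\sum1/\rho_y$, it has moments of order below $\alpha$. Also $\int S_\rho(y)^{q+\alpha}\nu(d\rho)$ is a constant times $y^q$. The moment criterion for infinitely divisible laws [17] then shows inductively that all moments of $Y^s$ are finite.

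**The law of $Y^0$.** The bound (S9) passes to $Y^0$ by continuity. The Phragmén–Lindelöf principle in the right half-plane gives
$$F_0(\theta)\le(C/\theta)^{3\alpha/2}.\tag{S12}$$
So $Y^0>0$, and $G^0=1/Y^0$ has finite moments of order below $3\alpha/2$.

Let $0<q<1$, with $\alpha$ small in terms of $q$. At a maximum of $v_0(\theta)/\theta^q$, Eqs. (S2) and (S3) give $v_0+v_0^2/2\le u_0\le(C_q\theta)^\alpha v_0$. There $v_0\le2[(C_q\theta)^\alpha-1]$, and so for all $\theta$
$$v_0(\theta)\le C_q\,\alpha\,\theta^q.\tag{S13}$$

By (S12), $v_0(\theta_1)\ge\alpha$ for a fixed $\theta_1$. By (S13), $\mathbb E[Y^0;Y^0\le\varepsilon]\le2\varepsilon v_0(1/\varepsilon)\le C\alpha\sqrt\varepsilon$. Together these give $\mathbb P(Y^0\ge c)\ge c\alpha$. Therefore
$$w:=\int\mathbb E\frac{\nu(d\rho)}{\rho+G^0+G'^0}=C_\alpha\,\mathbb E(G^0+G'^0)^{\alpha-1}\ge c\alpha^2 .$$

**The stationary law.** Let $Q$ have density $w^{-1}\mathbb E'(\rho+G^0+G'^0)^{-1}$ with respect to $\nu\times\mathbb P$, where $\mathbb E'$ averages over the independent copy. Densities of this form are known for Galton–Watson trees [12]. Write $S'=S_{\rho'}(Y'^0)$. Under $Q$ the tree has density
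$$\frac{Y^0}w\int\mathbb E'\frac{S'}{S'+Y^0}\,\nu(d\rho').$$
Take one step of the ray, to a child with $S=S_\rho(Y^0)$, and let $V$ be an independent copy of $Y^0$. Using the Mecke formula twice, the new state has density
$$\frac Sw\int\mathbb E\frac{S'}{S'+S+V}\,\nu(d\rho')=\frac1w\,\mathbb E\frac{SV}{S+V},$$
with $S$ held fixed. This is the density of $Q$, so $Q$ is stationary. The same formula gives $\int G^0dQ=1/w$.

**The first bound in (5).** Put $R=(Y^s-Y^0)/Y^0$ and $t=1/(1+\rho Y^0)$. By concavity of $S_\rho$,
$$R_x\le sG^0_x+\sum_y\frac{S_{\rho_y}(Y^0_y)}{Y^0_x}\,t_yR_y .$$
By Hölder's inequality, $\int R\,dQ\le C_\alpha w^{-1}\mathbb E[Y^s(G^0)^\alpha]<\infty$. Stationarity therefore gives $\int(1-t)R\,dQ\le s/w$. Hence
$$-\Xi(-s)=\int\log[1+(1-t)R]\,dQ\le s/w\le Cs/\alpha^2.$$

**The second bound in (5).** Constants may now depend on $\gamma$. Let $\Delta=v_s-v_0\ge0$. Let $M$ be the maximum of $\Delta/(\theta^\gamma+\Lambda v_0/\alpha)$, with $\Lambda$ to be chosen. At the maximizing $\theta$, Eq. (S2) gives
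$$e^{u_0}\Delta+\tfrac12\Delta^2\le u_s-u_0\le s\theta+M\big[(C\theta)^\alpha\theta^\gamma+\Lambda u_0/\alpha\big].$$
Since $e^{u_0}v_0-u_0\ge u_0^2/2$, this implies
$$s\theta\ge M\Big[\big(e^{u_0}-(C\theta)^\alpha\big)\theta^\gamma+\frac{\Lambda u_0^2}{2\alpha}\Big]+\tfrac12M^2\theta^{2\gamma}.$$

The bracket is at least $\alpha\theta^\gamma$. For $\theta$ below a small constant this follows from $e^{u_0}\ge1$. For $\theta$ above a large constant it follows from (S12). In between, the first term is at least $-C\alpha$ and $u_0\ge c\alpha$, so a large fixed $\Lambda$ suffices.

The weighted inequality of the means now gives $s\ge c\,\alpha^{2-1/\gamma}M^{1/\gamma}$. With (S13),
$$\Delta(\theta)\le C\alpha\,(s\theta/\alpha^2)^\gamma .$$
By Frullani's integral,
$$\mathbb E\log\frac{1+\rho Y^s}{1+\rho Y^0}=\int_0^\infty e^{-\theta/\rho}\Delta(\theta)\frac{d\theta}\theta\le C\alpha\,(s\rho/\alpha^2)^\gamma.$$
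The logarithm is nonnegative, so we may drop $G^0$ from the density of $Q$. Integrating over $\rho$ gives
$$-\Xi(-s)\le Cw^{-1}\alpha^2(s/\alpha^2)^\gamma\,\mathbb E(Y^0)^{1-\gamma-\alpha}.$$
The last expectation is at most $C\alpha$, by (S13) with $q=(1-\gamma)/4$ and $q=3/4$. This proves Lemma 2.

## 6. Before gelation: proof of Lemma 3

We use a finite-volume fractional moment argument in the spirit of [18]. Restrict $p=E^{-\alpha}$ to a compact subinterval of $(0,1)$. Call a spring weak if $E\rho>1$. Let
$$\Sigma_k=\mathbb E\sum|E\,G(o,x;E+i0)|^{1/2},$$
summed over the $x$ whose path from $o$ contains exactly $k$ weak springs.

Cut the first weak spring $yy'$ of such a path, and let $G_1,G_2$ be the Green functions of the two sides. Then
$$G(o,x)=\frac{G_1(o,y)\,G_2(y',x)}{\rho+G_1(y,y)+G_2(y',y')}.$$
We have $\int_{E\rho>1}|E\rho+\zeta|^{-1/2}\nu(d\rho)\le C\alpha$ uniformly in $\zeta\in\mathbb C$. The Mecke formula therefore gives $\Sigma_k\le C\alpha\,\Sigma_0\Sigma_{k-1}$.

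Kolmogorov's weak-$L^1$ inequality gives $\int_E^{2E}|G(o,x;E'+i0)|^{1/2}dE'\le C\sqrt E$. The cluster $\mathcal C$ shrinks as $E$ grows, and $\mathbb E|\mathcal C|=1/(1-p)$. So $\int\Sigma_0\,dp$ is bounded uniformly in $\alpha$. Outside a set of $p$ of measure $O(\alpha^{1/4})$ we thus have $\Sigma_0\le\alpha^{-1/4}$, and then $\sum_{k\ge1}\Sigma_k\le C\sqrt\alpha$. It follows that, under $dp\times\mathbb P$, the $\ell^1$ norm of $EG(o,\cdot)$ is tight on $\mathcal C$ and tends to zero off $\mathcal C$.

The springs leaving $\mathcal C$ have total strength of mean $O(\alpha E)$, so the forces they carry tend to zero. Sum $(L-E)G(o,\cdot)=\delta_o$ over the part of $\mathcal C$ on one side of an internal spring. This shows that the force in that spring is tight. For internal springs $(E\rho)^\alpha$ is uniform on $(0,1)$, so $E\rho\to0$. Hence $EG(o,\cdot)$ is constant on $\mathcal C$ up to $o(1)$. Summing the equation over all of $\mathcal C$ identifies the constant as $-1/|\mathcal C|$. This proves Lemma 3.
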